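\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{as}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\def\E{{\rm E}}
\def\M{{\mathcal M}}
\def\F{{\mathcal F}}
\def\R{{\mathcal R}}
\def\mut{\widetilde\mu}
\def\muh{\widehat\mu}
\def\nb{\bar n}

\begin{document}
\begin{frontmatter}

\title{Small Area Prediction with an Unknown Link Transformation and No Sampling Variances: Minimax Regret under Unequal Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Area-level models for skewed data require a transformation and a set of sampling variances, and in practice neither is known. We show that unequal sample sizes can take the place of both. An unknown increasing transformation of the area mean is assumed to follow a normal linear model. The sampling error is $n_i^{-1/2}$ times an unknown normal mixture, which may depend on the area mean but not on the relative sample size $n_i$. No variance estimates or replicates are observed. We assume bounded ratios of sample sizes, bounded covariates with overlapping distributions, and growth bounds on the model.

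With $m$ areas and densely spread sample sizes, the minimax regret is $m^{-1+o(1)}$ if the logarithm of the inverse transformation is Lipschitz, as it is for all dual power transformations. Without the Lipschitz condition it is $m^{-1/2+o(1)}$. For bounded means and error scales bounded above and below, we determine the minimax regret of every area under every allocation of sample sizes, up to a factor $m^{o(1)}$. In that class, the best regret with a fixed number $J\ge2$ of distinct sizes is $m^{-1+1/J+o(1)}$, attained by nearly equal sizes.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A survey designed for a whole country leaves few observations in each small area, and direct estimates of area means are then too noisy to use. Model-based methods reduce the noise by pooling information across areas; see Rao and Molina (2015). The basic area-level model of Fay and Herriot (1979) is
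\[
y_i=x_i^t\beta+v_i+e_i,\qquad v_i\sim N(0,A),\quad e_i\sim N(0,D_i),\qquad i=1,\ldots,m,
\]
where $y_i$ is the direct estimate. Its best predictor moves $y_i$ toward $x_i^t\beta$ by the fraction $D_i/(A+D_i)$, so the sampling variances $D_i$ must be supplied.

For variables such as income and expenditure, the area means are skewed and the sampling variance changes with the mean. The usual remedy is a transformation. Slud and Maiti (2006) studied the logarithm. Sugasawa and Kubokawa (2017) applied the Fay-Herriot model to $h_\lambda(y_i)$, where
\[
h_\lambda(y)=(y^\lambda-y^{-\lambda})/(2\lambda),\qquad h_0(y)=\log y,
\]
is the dual power transformation of Yang (2006). They derived the empirical best predictor on the original scale and an estimator of its mean squared error (MSE). Their study also exposes a difficulty. Each transformation needs its own $D_i$, which they computed from earlier years of the survey. They could therefore not compare the MSE estimates obtained on different scales, and they closed by noting that they had no guarantee when the $D_i$ are poorly estimated.

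Many methods allow for unknown $D_i$. Generalized variance functions (Wolter, 2007) impose a parametric form. You and Chapman (2006) and Maiti et al. (2014) model direct variance estimates, and Ho (2025) and Zhao and Sugasawa (2026) do so nonparametrically. Ignatiadis et al. (2023) allow unknown error distributions by using replicates. When the errors are normal with known variances, nonparametric empirical Bayes methods have nearly parametric regret (Jiang and Zhang, 2009; Soloff et al., 2025; Chen and Wu, 2026). However, each of these approaches needs a parametric variance model or direct information on the noise in each area.

In this paper, we ask how well area means can be predicted with neither the transformation nor such information. We observe only $y_i$, $x_i$ and the relative sample size $n_i$. Following You and Rao (2002), we transform the area mean and leave the sampling error on the original scale. The transformation is unspecified, and the error is $n_i^{-1/2}$ times an unknown, mean-dependent normal mixture whose law does not involve $n_i$. We measure a predictor by its regret, the excess of its MSE over that of the best predictor under the true model. Under the boundedness, growth and overlap conditions of Section 2.1, we prove the following.
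\begin{itemize}
\item[(a)] With densely spread sample sizes, the minimax regret is $m^{-1+o(1)}$ over all transformations whose inverse has a Lipschitz logarithm. The exponent is that of the parametric model with known $D_i$. Without the Lipschitz condition the minimax regret is $m^{-1/2+o(1)}$.
\item[(b)] In the same setting, the MSEs of all predictors, truncated at a slowly growing level, can be estimated simultaneously with error $m^{-1/2+o(1)}$.
\item[(c)] For bounded means and error scales bounded above and below, the minimax regret of each area under any allocation equals an explicit function of $n_1,\ldots,n_m$, up to a factor $m^{o(1)}$.
\end{itemize}

Our starting point is that $\sqrt{n_i}\,y_i$ is a regression on $\sqrt{n_i}$ whose random slope is the area mean. The conditional mean of a random slope is known to be the derivative of a quantile (Gouri\'eroux et al., 2000; Hoderlein and Mammen, 2007). Gaillac (2023) used this identity to predict individual coefficients nonparametrically, and that is the closest work we know. What is new here is its use with the sample size as regressor, together with the results (a)--(c).

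Section 2 presents the model, the predictor and results (a) and (b). Section 3 treats arbitrary allocations, and Section 4 applies the result to the choice of sample sizes. Section 5 concludes. The proofs are collected in the Appendix.

\section{Transformed Linking Model without Sampling Variances}

\subsection{Model setup and best predictor}

For independent areas $i=1,\ldots,m$, we consider
\begin{equation}\label{model}
y_i=\mu_i+\frac{\sigma_i\varepsilon_i+\eta_i}{\sqrt{n_i}},\qquad h(\mu_i)=\theta_i=x_i^t\beta+v_i .
\end{equation}
Here $x_i\in\mathbb R^p$ has distribution $Q_i$, and $v_i\sim N(0,1)$ is independent of $x_i$. The inverse transformation $g=h^{-1}:\mathbb R\to(0,\infty)$ is continuous and strictly increasing. It absorbs the intercept and the variance $A$. Given $(x_i,v_i)$, the pair $(\sigma_i,\eta_i)$ has a distribution $\Pi(\cdot\,|\theta_i)$, with the same kernel $\Pi$ for all areas. Finally, $\varepsilon_i\sim N(0,1)$ is independent of all other variables.

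We observe $(y_i,x_i)$ and know the constants $n_i$. The triple $M=(g,\beta,\Pi)$ is unknown. The case $\eta_i=0$, which we call the \emph{normal case}, is the usual normal sampling model with an unobserved variance $D_i=\sigma_i^2/n_i$ that may depend on $\mu_i$. In the \emph{general case}, $\eta_i$ allows skewed errors. Every result below holds in both cases.

\begin{as}\label{as1}
For constants $\nb>1$ and $K\ge1$, and all $i,j$:
\begin{itemize}
\item[1.] $1\le n_i\le\nb$;
\item[2.] $\|x_i\|\le K$ and $Q_i\le KQ_j$;
\item[3.] $\|\beta\|\le K$ and $|\eta_i|\le K\sigma_i$.
\end{itemize}
\end{as}

This assumption is in force throughout. In the first condition, $n_i$ is the sample size relative to a reference size, which is absorbed in $(\sigma_i,\eta_i)$. The second permits the covariates to be associated with the sample sizes but not to determine them. We consider three classes of models:
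\begin{align*}
\M_1:&\quad g(\theta)\le e^{K(1+|\theta|)},\quad |\log\sigma_i|\le K(1+|\theta_i|),\quad \log g\text{ is $K$-Lipschitz};\\
\M_2:&\quad g(\theta)\le e^{K(1+|\theta|)},\quad |\log\sigma_i|\le K(1+|\theta_i|);\\
\M_3:&\quad g(\theta)\le e^{K},\quad |\log\sigma_i|\le K.
\end{align*}
Since $(\log h_\lambda^{-1})'(t)=(1+\lambda^2t^2)^{-1/2}$, the class $\M_1$ with a suitable $K$ contains $g(\theta)=h_\lambda^{-1}(\beta_0+\sqrt A\,\theta)$ for all $\lambda\ge0$, together with a given power variance function $\sigma_i\propto\mu_i^a$.

The best predictor is $\mut_i=\E[\mu_i|y_i,x_i]$. It uses $M$, but not the realized $(\sigma_i,\eta_i)$. For a predictor $\check\mu_i$ based on all the data, define the regret and the minimax regret by
\begin{align*}
R_i(\check\mu_i,M)&=\E[(\check\mu_i-\mu_i)^2]-\E[(\mut_i-\mu_i)^2]=\E[(\check\mu_i-\mut_i)^2],\\
R_i^*(\M)&=\inf_{\check\mu_i}\sup_{M\in\M}R_i(\check\mu_i,M).
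\end{align*}

Put $r_i=\sqrt{n_i}$ and $z=\{r(y-\mu)-\eta\}/\sigma$, and let $\Phi$ and $\phi$ be the standard normal distribution and density functions. With expectations taken over $(\mu,\sigma,\eta)$ given $x$, let
\[
F(y|x,r)=\E[\Phi(z)],\quad f(y|x,r)=\E\Big[\frac r\sigma\phi(z)\Big],\quad N(y|x,r)=\E\Big[\mu\frac r\sigma\phi(z)\Big].
\]
At $r=r_i$, the first two are the conditional distribution and density functions of $y_i$, and $\mut_i=N/f$.

\begin{lem}\label{lem:id}
We have $N=yf-r\,\partial_rF$, so that
\begin{equation}\label{id}
\mut_i=y_i-r_i\,\frac{\partial_rF(y_i|x_i,r_i)}{f(y_i|x_i,r_i)} .
\end{equation}
\end{lem}

Indeed, $r\,\partial_r\Phi(z)=(y-\mu)r\phi(z)/\sigma$. This equals $(z+\eta/\sigma)\phi(z)$ and is bounded, so we may differentiate under the expectation.

Formula (\ref{id}) has a graphical meaning. Plot the conditional quantiles of $y$ against $n^{-1/2}$, and draw the tangent to the curve passing through area $i$. Its intercept at $n^{-1/2}=0$ is $\mut_i$. Neither $h$ nor $D_i$ is involved.

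\subsection{Estimation of the model}

We write $L=\log m$. The letters $c,C$ denote positive constants that depend only on $(K,\nb,p)$ and may change from line to line. All statements are for $m$ larger than such a constant.

We do not estimate $h$. When $\beta=0$, that is a normal deconvolution problem, for which rates are typically logarithmic (Fan, 1991). Instead, let $\F_\Lambda$ be the set of pairs $(\beta,\Gamma)$, where $\|\beta\|\le K$ and $\Gamma(\cdot\,|\theta)$ is any conditional distribution of $(\mu,\sigma,\eta)$ on
\[
0\le\mu\le\Lambda,\qquad \Lambda^{-1}\le\sigma\le\Lambda,\qquad|\eta|\le K\sigma,
\]
with $\eta=0$ in the normal case. Such a pair has the density
\begin{equation}\label{dens}
f(y|x,r)=\int\phi(\theta-x^t\beta)\int\frac r\sigma\phi(z)\,\Gamma(d\mu,d\sigma,d\eta|\theta)\,d\theta ,
\end{equation}
and Lemma \ref{lem:id} applies to it. We take $\Lambda=\exp\{K(1+K^2+7\sqrt L)\}$ for $\M_1$ and $\M_2$, and $\Lambda=e^K$ for $\M_3$.

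\medskip\noindent
{\bf Empirical best predictor for area $i$}
\begin{itemize}
\item[1.] Choose $(\widehat\beta,\widehat\Gamma)\in\F_\Lambda$ whose likelihood $\prod_{j\ne i}f(y_j|x_j,r_j)$ is at least half of the supremum.
\item[2.] With the fitted functions $\widehat f$ and $\widehat N$, set $\muh_i=\widehat N(y_i|x_i,r_i)/\widehat f(y_i|x_i,r_i)$.
\end{itemize}

The choice can be made measurably from a countable subset whose densities are dense under locally uniform convergence. For fixed $\beta$, the log-likelihood is concave in $\Gamma$, as for the estimator of Kiefer and Wolfowitz (1956). Define
\[
H_j^2(x)=\int\big\{\widehat f(y|x,r_j)^{1/2}-f(y|x,r_j)^{1/2}\big\}^2dy .
\]

\begin{lem}\label{lem:hel}
If the data follow a member of $\F_\Lambda$, then $\E[\sum_{j\ne i}H_j^2(x_i)]\le(\Lambda L)^C$.
\end{lem}

\subsection{Mean squared error of the empirical best predictor}

To learn the derivative in (\ref{id}), we need variation in the sample sizes.

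\begin{as}\label{as2}
Every subinterval of $[1,\nb]$ of length $L^{-4}$ contains $n_j$ for at least $mL^{-5}$ areas $j$.
\end{as}

This holds, for example, if the areas are divided evenly among at least $2\nb L^4$ equally spaced values from $1$ to $\nb$.

\begin{thm}\label{thm1}
Under Assumptions \ref{as1} and \ref{as2}, for every $i$,
\[
\sup_{M\in\M_1}R_i(\muh_i,M)\le\frac{e^{C\sqrt L}}{m},\qquad
\sup_{M\in\M_2}R_i(\muh_i,M)\le\frac{e^{C\sqrt L}}{\sqrt m}.
\]
Both exponents are optimal:
\[
R_i^*(\M_1)=m^{-1+o(1)},\qquad R_i^*(\M_2)=m^{-1/2+o(1)} .
\]
\end{thm}

The same predictor attains both rates. The slower one arises when a steep part of $g$ leaves a thinly populated range between two groups of area means. A trend in the sampling variance across that range changes the best predictor but hardly changes the distribution of the data.

We next estimate the MSE. For a function $\delta:\mathbb R\to[0,\Lambda]$, let
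\[
{\rm MSE}_i(\delta)=\E[\{\delta(y_i)-\mu_i\}^2|x_i],
\]
and let $\widehat{\rm MSE}_i(\delta)$ be the same quantity computed under $(\widehat\beta,\widehat\Gamma)$.

\begin{thm}\label{thm2}
Under Assumptions \ref{as1} and \ref{as2}, for every $i$ and $M\in\M_2$,
\[
\E\Big[\sup_\delta\big|\widehat{\rm MSE}_i(\delta)-{\rm MSE}_i(\delta)\big|\Big]\le e^{C\sqrt L}m^{-1/2}.
\]
\end{thm}

Because the supremum is inside the expectation, $\delta$ may depend on $x_i$ and on the other areas. Thus the classical, logarithmic and dual power predictors, fitted without $y_i$ and truncated to $[0,\Lambda]$, can be compared with one another, whichever sampling variances each of them used.

\section{Prediction Errors under Arbitrary Sample Sizes}

We now drop Assumption \ref{as2}. Let $\R$ be the list $(r_1,\ldots,r_m)$ in the general case and $(\pm r_1,\ldots,\pm r_m)$ in the normal case, with repetitions. For a polynomial $q(r)=\sum_kq_kr^k$, define
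\begin{equation}\label{rho}
\|q\|^2=\sum_kk!\,q_k^2+\sum_{s\in\R}q(s)^2,\qquad \rho_i=\sup_{\|q\|\le1}q'(r_i)^2 .
\end{equation}
The Woodbury identity gives the explicit form
\[
\rho_i=(1+n_i)e^{n_i}-b_i^t(I+G)^{-1}b_i,\qquad G=(e^{ss'})_{s,s'\in\R},\quad b_i=(se^{r_is})_{s\in\R}.
\]
This formula and the choice $q(r)=r$ show that $c/m\le\rho_i\le C$.

\begin{thm}\label{thm3}
Under Assumption \ref{as1}, for all $n_1,\ldots,n_m\in[1,\nb]$ and every $i$,
\[
e^{-CL/\log L}\rho_i\le R_i^*(\M_3)\le\sup_{M\in\M_3}R_i(\muh_i,M)\le e^{CL/\sqrt{\log L}}\rho_i .
\]
Hence $R_i^*(\M_3)=m^{o(1)}\rho_i$, uniformly over allocations and areas.
\end{thm}

The quantity $\rho_i$ can be computed before the survey is taken. The lower bound uses only models with $\beta=0$, $g=1+\Phi$ and $\E[y_i|\mu_i]=\mu_i$. So, up to a factor $m^{o(1)}$, the whole class is no harder than a submodel in which the transformation and the regression coefficients are known.

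\section{Application to the Allocation of Sample Sizes}

Let $\nu=1$ in the general case and $\nu=2$ in the normal case.

\begin{thm}\label{thm4}
Suppose that Assumption \ref{as1} holds.
\begin{itemize}
\item[(i)] Let the $n_j$ take $J$ equally spaced values from $1$ to $1+\gamma$, each at least $\lfloor m/J\rfloor$ times. Then, uniformly in $i$, $2\le J\le m$ and $0<\gamma\le\nb-1$,
\[
R_i^*(\M_3)=m^{o(1)}\min\Big\{1,\ \frac1{m\gamma^2}+\frac{\gamma^{2J-2}}{J^{\nu J}}\Big\}.
\]
\item[(ii)] For fixed $J$, there is $c_J>0$ such that every allocation with $J$ distinct sizes has $R_i^*(\M_3)\ge c_Jm^{-1+1/J}$ for all $i$.
\item[(iii)] If all $n_j$ lie in a finite set that does not depend on $m$, then $R_i^*(\M_3)$ is bounded away from zero.
\end{itemize}
The lower bounds (ii) and (iii) also hold for $\M_1$.
\end{thm}

For fixed $J\ge2$, the choice $\gamma=m^{-1/(2J)}$ in (i) attains the exponent in (ii). In particular, two fixed sample sizes do not make the minimax regret vanish, whereas two sizes that differ by the fraction $m^{-1/4}$ give $m^{-1/2+o(1)}$.

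If instead $\gamma$ is fixed and $J\sim\alpha\log m/\log\log m$, the minimax regret is $m^{-\min(1,\nu\alpha)+o(1)}$. For such allocations, allowing skewed errors doubles the number of distinct sizes needed for the parametric exponent.

\section{Concluding Remarks}

In model (\ref{model}), the way the distribution of the direct estimates changes with the sample size determines the best predictor. We have found the minimax exponents for learning it without the transformation or the sampling variances.

The results have several limits. The essential assumption is that $n_i$ acts only through the factor $n_i^{-1/2}$, given $x_i$. It fails when precision itself predicts the area mean (Chen, 2022), and for sample means of skewed units it is an approximation. Model (\ref{model}) also does not contain the response-transformed model of Sugasawa and Kubokawa (2017). With $D_i\propto1/n_i$, it contains the linearization of that model in the sampling error.

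The lower bounds are worst-case statements attained at $\beta=0$, and informative covariates may permit faster rates. The MSE estimator is not claimed to be second-order unbiased. Finally, we have not optimized the factors $m^{o(1)}$ or studied finite-sample performance, and for a few dozen areas a parametric model may well be preferable.

\vspace{0.5cm}
\begin{center}{\bf Appendix}\end{center}
\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

The prefix $\Delta$ denotes a fitted function minus the true one. We shall use the identity
\begin{equation}\label{diff}
(\muh-\mut)(f+\widehat f)=2\Delta N-(\muh+\mut)\Delta f,
\end{equation}
where $\mut=N/f$ and $\muh=\widehat N/\widehat f$. Put $Y=\Lambda(1+K+5\sqrt L)$. Under every member of $\F_\Lambda$, we have $P(|y_j|>Y|x_j)\le2m^{-12}$.

\medskip\noindent
{\bf A1. Proof of Lemma \ref{lem:hel}.}
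We use the covering argument of Wong and Shen (1995) and Zhang (2009). Regard (\ref{dens}) as a function of $(y,t,r)$, with $t=x^t\beta$, on the box $[-Y,Y]\times[-K^2,K^2]\times[1,\sqrt{\nb}]$. On the complex polydisc of radius $1/(\Lambda Y)$ about any point of the box, $|{\rm Im}\,z|\le C$. The function is therefore analytic there and bounded by $C\Lambda$.

Cover the box by $(\Lambda L)^C$ cubes of side $1/(\Lambda Y)$. By Cauchy's estimates, the Taylor polynomial of degree $CL$ in each variable has error at most $m^{-4}$ on each cube. Its coefficients, scaled by the radius, are bounded by $C\Lambda$. Round these coefficients and $\beta$ to multiples of $m^{-4}$, noting that the derivative in $t$ is at most $C\Lambda$. This divides $\F_\Lambda$ into ${\mathcal N}\le\exp\{(\Lambda L)^C\}$ cells, within each of which the densities differ by at most $m^{-3}$ for $|y|\le Y$.

Choose a density $f_a$ from cell $a$, and put
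\[
U_a=(f_a+m^{-3})1\{|y|\le Y\},\qquad
S_a=\sum_{j\ne i}\iint(\sqrt{f_a}-\sqrt f)^2(y|x,r_j)\,dy\,dQ_j(x).
\]
Since $\int\sqrt{U_af}\,dy\le\int\sqrt{f_af}\,dy+1/m$, Markov's inequality for the square root of the product gives
\[
P\Big\{\prod_{j\ne i}(U_a/f)(y_j|x_j,r_j)\ge\tfrac12\Big\}\le4e^{-S_a/2}.
\]
If all $|y_j|\le Y$, this event occurs for the cell containing $\widehat f$. For that cell, the triangle inequality gives $\widehat S:=\sum_{j\ne i}\int H_j^2dQ_j\le2S_a+2$. Hence
\[
P(\widehat S>2s+2)\le4{\mathcal N}e^{-s/2}+2m^{-11}.
\]
As $\widehat S\le2m$, we get $\E[\widehat S]\le(\Lambda L)^C$. The fit is independent of $x_i$ and $Q_i\le KQ_j$, so the lemma follows.

\medskip\noindent
{\bf A2. Proof of the upper bounds in Theorem \ref{thm1}.}

\emph{Truncation.} For $M\in\M_2$, let $M^T$ be obtained by replacing the argument of $g$ and $\Pi$ by its projection onto $[-T,T]$, where $T=K^2+7\sqrt L$. Then $M^T\in\F_\Lambda$. The two models can be coupled to agree outside an event of probability at most $2m^{-23}$.

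Since $\E[\mu_i^4]\le C$, the MSE of a predictor with values in $[0,\Lambda]$ changes by at most $m^{-3}$. Using $\min(\mut_i,\Lambda)$ under $M^T$ shows that the smallest MSE under $M^T$ exceeds that under $M$ by at most $m^{-3}$. Thus $R_i(\muh_i,M)\le R_i(\muh_i,M^T)+2m^{-3}$, and we assume from now on that the truth is $M^T$.

\emph{A derivative bound.} Fix $(y,x)$, and let $\psi(r)$ be $F$, $1-F$ or $f/r$. We claim that
\begin{equation}\label{local}
\Delta\psi(r_i)^2+\Delta\psi'(r_i)^2\le\frac{L^{12}}m(\psi+\widehat\psi)(r_i)\sum_{j\ne i}\big\{\widehat\psi(r_j)^{1/2}-\psi(r_j)^{1/2}\big\}^2+m^{-8}.
\end{equation}
Both $\psi$ and $\widehat\psi$ are mixtures, of total weight at most $\Lambda$, of functions $\kappa(z)$. Here $z=ar-b$ with $a$ real and $|b|\le K$, and $\kappa$ is $\Phi$, $1-\Phi$ or $\phi$.

For complex $r$ with $|r-r_i|\le1/4$, we have $|{\rm Im}\,z|\le(|{\rm Re}\,z|+K)/3$. Hence $|\phi(z)|\le C\exp\{-({\rm Re}\,z)^2/3\}$, and integration along a vertical segment gives $|\Phi(z)|\le C$. So $\Delta\psi$ is analytic and bounded by $C\Lambda$ on this disc.

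Let $I\subset[1,\sqrt{\nb}]$ be an interval of length $1/L$ containing $r_i$. The Taylor polynomial $q$ of $\Delta\psi$ at $r_i$, of degree $\lceil L\rceil$, approximates $\Delta\psi$ and its derivative on $I$ within $m^{-10}$. Markov's polynomial inequality gives $\max_I|q'|\le CL^3\max_I|q|$. Therefore $|q|\ge\max_I|q|/2$ on a subinterval of length $cL^{-3}$. By Assumption \ref{as2}, this subinterval contains $r_j$ for at least $mL^{-5}/2$ indices $j\ne i$. Consequently,
\begin{equation}\label{markov}
\Delta\psi(r_i)^2+\Delta\psi'(r_i)^2\le\frac{CL^{11}}m\sum_{j\ne i,\ r_j\in I}\Delta\psi(r_j)^2+m^{-10}.
\end{equation}

If $|a|\le K+5\sqrt L$, then $|\partial_r\log\kappa(z)|\le CL$ on $I$. Otherwise, $\kappa(z)$ is either at most $m^{-12}$ throughout $I$ or in $[1/2,1]$ throughout $I$. Thus $\psi(r)\le C\psi(r_i)+\Lambda m^{-12}$ on $I$, and likewise for $\widehat\psi$. Inserting $\Delta\psi^2\le2(\psi+\widehat\psi)(\widehat\psi^{1/2}-\psi^{1/2})^2$ in (\ref{markov}) proves (\ref{local}).

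\emph{The regret.} Put
\[
\zeta=\zeta(x)=m^{-1}\Big\{1+L^{12}\sum_{j\ne i}H_j^2(x)\Big\},
\]
so that $\E[\zeta(x_i)]\le(\Lambda L)^C/m$ by Lemma \ref{lem:hel}. Evaluate all functions at $r_i$, and let $V=\min(F,1-F)$. Apply (\ref{local}) to whichever of $F$ and $1-F$ equals $V$. The $j$th summand is at most $H_j^2(x)$, so
\[
\Delta F^2+(\partial_r\Delta F)^2\le(2V+|\Delta F|)\zeta+\zeta^2 .
\]
This gives the first of the bounds
\begin{equation}\label{two}
(\partial_r\Delta F)^2\le2V\zeta+2\zeta^2,\qquad\int_{-Y}^Y\frac{\Delta f^2}{f+\widehat f}\,dy\le C\zeta .
\end{equation}
The second follows from (\ref{local}) with $\psi=f/r$ where $f+\widehat f\ge m^{-4}$. Elsewhere the integrand is at most $m^{-4}$.

By (\ref{diff}), Lemma \ref{lem:id} and (\ref{two}), for $|y|\le Y$,
\[
|\muh-\mut|\le CY\frac{|\Delta f|}{f+\widehat f}+C\frac{\sqrt{V\zeta}}f+C\frac\zeta f .
\]
Also $|\muh-\mut|\le\Lambda$. Using $\min(\Lambda,s)^2\le\min(s^2,\Lambda s)$, we obtain
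\begin{equation}\label{point}
(\muh-\mut)^2f\le C\Big\{Y^2\frac{\Delta f^2}{f+\widehat f}+\min\Big(\frac{V\zeta}f,\Lambda\sqrt\zeta\Big)+\Lambda\zeta\Big\}.
\end{equation}
The region $|y|>Y$ contributes at most $2\Lambda^2m^{-12}$ to the regret. The fit is independent of area $i$, so integrating (\ref{point}) and taking expectations gives $R_i\le(\Lambda L)^Cm^{-1/2}$. This is the bound for $\M_2$.

For $\M_1$, it suffices by (\ref{point}) to show $V\le C\Lambda^3f$. All probabilities below are conditional on $x$. When $\mu\le y$, we have $z\ge-K$ and $1-\Phi(z)\le C\phi(z)$. Hence $1-F\le P(\mu>y)+C\Lambda f$, and similarly $F\le P(\mu<y)+C\Lambda f$.

If $y$ is outside the range of the truncated $g$, one of these two probabilities is zero. Otherwise let $g(\theta_y)=y$. The truncated $g$ is $K\Lambda$-Lipschitz, so
\begin{align*}
\min\{P(\mu>y),P(\mu<y)\}&\le C\phi(\theta_y-x^t\beta)\le C\Lambda^2P\{|\theta-\theta_y|\le(K\Lambda^2)^{-1}\}\\
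&\le C\Lambda^2P(|\mu-y|\le\Lambda^{-1})\le C\Lambda^3f .
\end{align*}
The last step holds because $|z|\le C$ when $|\mu-y|\le\Lambda^{-1}$.

\medskip\noindent
{\bf A3. Proof of Theorem \ref{thm2}.}
The coupling in A2 changes the expectation to be bounded by $O(m^{-3})$, so we may assume that the truth is $M^T$. We have
\[
{\rm MSE}_i(\delta)=\int\delta^2f\,dy-2\int\delta N\,dy+\E[\mu^2|x_i].
\]
Use (\ref{two}) and $\zeta\le CL^{12}$ on $[-Y,Y]$, and $0\le N\le\Lambda f$ for both models outside it. This gives $\int(|\Delta f|+|\Delta N|)dy\le(\Lambda L)^C\sqrt\zeta$, which controls the first two terms uniformly in $\delta$.

Next, $\int y^2f(y|x,r)dy$ is a quadratic polynomial in $1/r$ with constant term $\E[\mu^2|x]$. By the Cauchy-Schwarz inequality, its fitted and true values at $r_j$ differ by at most $C\Lambda^2H_j(x)$. By Assumption \ref{as2}, each of three fixed, separated subintervals of $[1,\nb]$ contains an $n_j$ with $j\ne i$ and $H_j^2(x)\le\zeta$. Lagrange interpolation at these three points bounds the error in the constant term by $C\Lambda^2\sqrt\zeta$. Taking expectations completes the proof.

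\medskip\noindent
{\bf A4. Proof of the upper bound in Theorem \ref{thm3}.}
Here $\Lambda=e^K$, and the truth lies in $\F_\Lambda$. Put $d_0=\lceil20L/\log L\rceil$, so that $d_0^{-d_0/2}=m^{-10+o(1)}$. Applying (\ref{rho}) to $q$ and to $(r-r_i)q$ shows that every $q$ of degree at most $d_0$ satisfies
\begin{equation}\label{eval}
q(r_i)^2+q'(r_i)^2\le Cd_0\rho_i\|q\|^2 .
\end{equation}

Fix $x$. The distribution function of $u=ry$ is
\[
W(u|r)=\E[\Phi\{(u-r\mu-\eta)/\sigma\}],
\]
which is entire in $r$. Let $w=\partial_uW$. Then $\mut=-\partial_rW/w$ at $r=r_i$. In the normal case, $w(u|-r)=w(-u|r)$ for both the true and the fitted model. The squared Hellinger distance at $-r_j$ is then also $H_j^2(x)$.

Let $\bar w(u)=w(u|r_i)+\widehat w(u|r_i)$. Choose $U=C\sqrt L$ so that $\bar w(\pm U)$ and $\int_{|u|>U}\bar w$ are at most $m^{-10}$. For $|u|\le U$ and complex $|r|\le\sqrt{d_0}$, comparison of the normal kernels at $r$ and $r_i$ gives
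\[
|w(u|r)|+|\widehat w(u|r)|\le B\bar w(u),\qquad B=e^{C\sqrt{d_0L}} .
\]
The $k$th Taylor coefficient of $\Delta w(u|\cdot)$ at zero is therefore at most $B\bar w\,d_0^{-k/2}$. Its Taylor polynomial $q$ of degree $d_0$ approximates it and its derivative within $m^{-5}\bar w$ on $|r|\le\sqrt{\nb}$, and
\[
\|q\|^2\le Cd_0B^2\bar w^2+CB\bar w\sum_{s\in\R}\big\{\widehat w(u|s)^{1/2}-w(u|s)^{1/2}\big\}^2 .
\]
Combining this with (\ref{eval}), $H_i^2\le2$ and $\rho_i\ge c/m$, we get, at $r=r_i$,
\[
{\mathcal E}:=\int_{-U}^U\frac{\Delta w^2+(\partial_r\Delta w)^2}{\bar w}\,du\le B^3\rho_i\Big\{1+\sum_{j\ne i}H_j^2(x)\Big\}.
\]

For $u\ge0$, Mills' ratio gives $\int_u^\infty\bar w\le C\bar w(u)$. Also $|\partial_r\Delta W(U)|\le C\bar w(U)$. Integrating $\partial_r\Delta w$ from $u$ to $U$ and applying the Cauchy-Schwarz inequality yields
\[
|\partial_r\Delta W(u)|\le C\sqrt{\bar w(u){\mathcal E}}+Cm^{-10}
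\]
for $0\le u\le U$. The same argument applies for $-U\le u\le0$. By (\ref{diff}) on the scale of $u$, and since $|\muh-\mut|\le C$,
\[
(\muh-\mut)^2\bar w\le C\big({\mathcal E}+m^{-10}+\Delta w^2/\bar w\big),\qquad |u|\le U.
\]
Integration and Lemma \ref{lem:hel} give $R_i\le L^CB^3\rho_i$, as required.

\medskip\noindent
{\bf A5. Proof of the lower bound in Theorem \ref{thm3}.}
Consider two models $M_\pm$ with $\beta=0$, whose squared Hellinger distances sum to at most $1/4$ over the areas. The data other than $y_i$ are independent of $y_i$, and their two distributions are within $1/2$ in total variation. Hence every predictor satisfies
\begin{equation}\label{lecam}
\max_\pm R_i(\check\mu_i,M_\pm)\ge\frac18\int(\mut_+-\mut_-)^2\min(f_+,f_-)\,dy,
\end{equation}
where the functions are evaluated at $r_i$.

The next construction is modeled on the functions with prescribed vanishing projections used in tomography (Smith et al., 1977).

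\begin{lem}\label{lem:low}
There are constants $c_0,c\in(0,1)$ with the following property. Let $q$ have degree at most $d-2$, with $\|q\|\le1$ and $|q(r_i)|\le c_0^d|q'(r_i)|$. In the normal case, suppose also that $q(-r)=(-1)^dq(r)$. Then
\[
R_i^*(\M_1\cap\M_3)\ge c^dq'(r_i)^2 .
\]
\end{lem}

\emph{Proof.} Take $\beta=0$ and $g=1+\Phi$, so that $\mu$ is uniform on $(1,2)$. Write $\omega=\sigma^2$. Let $\chi$ be the density of $1$ plus the average of $d+2$ independent uniform variables on $(0,1)$. It is $d$ times continuously differentiable and supported on $[1,2]$. Its variance is $1/\{12(d+2)\}$, and $|\chi^{(k)}|\le(2d+4)^{k+1}$ for $k\le d$.

For each $k\le d-2$, write $d-k=2l_k+e_k$ with $e_k\in\{0,1\}$, so that $l_k\ge1$. On the cube $(1,2)^2\times(-\frac12,\frac12)$, define
\[
\Psi(\mu,\omega,\eta)=\sum_kq_k(-2)^{l_k}\chi^{(k)}(\mu)\,\chi^{(l_k)}(\omega)\,\chi^{(e_k)}(\eta+\tfrac32).
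\]
In the normal case, $e_k=0$ whenever $q_k\ne0$, and we omit $\eta$ and the last factor. Since $|q_k|\le(k!)^{-1/2}$, $k+l_k\le(d+k)/2$ and $d^k/k!\le e^d$, we have $|\Psi|\le C^dd^{d/2}$. Moreover, $\int\Psi\,d\omega=0$.

Let $\tau=C_1^{-d}d^{-d/2}$, with $C_1$ so large that $\tau|\Psi|\le1/2$. Under $M_\pm$, let $(\mu,\omega,\eta)$ have density $1\pm\tau\Psi$ on the cube. The distribution of $(\mu,\eta)$ remains uniform. Thus both models belong to $\M_1\cap\M_3$, share the same $g$, and have unbiased $y_i$.

Let $w_0(u|r)$ and $w_\chi(u|r)$ be the densities of $r\mu+\eta+\sqrt\omega\,\varepsilon$ under the uniform density and under $\chi(\mu)\chi(\omega)\chi(\eta+\frac32)$, respectively. Acting on the $N(r\mu+\eta,\omega)$ density in $u$, we have
\[
-\partial_\mu=r\partial_u,\qquad-\partial_\eta=\partial_u,\qquad2\partial_\omega=\partial_u^2 .
\]
Integration by parts therefore gives, for all real $r$,
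\begin{equation}\label{ghost}
w_\pm(u|r)=w_0(u|r)\pm\tau q(r)\,\partial_u^dw_\chi(u|r).
\end{equation}

The Cauchy-Schwarz inequality and the norm of the $d$th Hermite polynomial give $\int(\partial_u^dw_\chi)^2/w_\chi\le d!$. Also $w_\chi\le(d+2)^3w_0$. For large $C_1$, the squared Hellinger distance at $r_j$ is thus at most
\[
2\tau^2(d+2)^3d!\,q(r_j)^2\le q(r_j)^2/4 .
\]
Since $\|q\|\le1$, (\ref{lecam}) applies.

Now let $r=r_i$. The $L^1$ norms of $\partial_u^dw_\chi$ and $\partial_r\partial_u^{d-1}w_\chi$ are at most $d^{d/2}$ and $2d^{d/2}$. By its variance, $\chi$ has a characteristic function of modulus at least $1/2$ on $[-\sqrt d,\sqrt d]$. Evaluating the Fourier transform at $\sqrt{d/\nb}$ therefore gives
\[
\|\partial_u^{d-1}w_\chi\|_1\ge\tfrac14(d/\nb)^{(d-1)/2}e^{-d}\ge c_1^dd^{d/2}
\]
for a constant $c_1\in(0,1)$. We have
\[
(\mut_+-\mut_-)w_+=-\partial_r(W_+-W_-)-\mut_-(w_+-w_-)
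\]
and $\mut_-\le2$. It follows from (\ref{ghost}) that
\[
\int|\mut_+-\mut_-|w_+\,du\ge2C_1^{-d}\big\{c_1^d|q'(r_i)|-4|q(r_i)|\big\}.
\]
Take $c_0=c_1/8$. Since $\min(w_+,w_-)\ge w_+/3$, Jensen's inequality and (\ref{lecam}) prove the lemma. $\square$

\medskip
To prove the lower bound, choose $q$ with $\|q\|\le1$ and $q'(r_i)^2\ge\rho_i/2$. Truncating it at degree $d_0$ changes $q$ and $q'$ by at most $m^{-5}$ on $|r|\le\sqrt{\nb}$. In the normal case, retain whichever of its even and odd parts has the larger absolute derivative at $r_i$. This does not increase the norm, because $\R$ is symmetric. We now have $\|q\|\le2$ and $q'(r_i)^2\ge\rho_i/16$.

Choose $d\in\{d_0+4,d_0+5\}$, with the parity of $q$ in the normal case. If $|q(r_i)|>c_0^d|q'(r_i)|$, replace $q$ by $(r^2-r_i^2)q$. The new polynomial vanishes at $r_i$, has absolute derivative there at least $c_0^d|q'(r_i)|$, and has norm at most $Cd$. After normalization, Lemma \ref{lem:low} gives
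\begin{equation}\label{lowb}
R_i^*(\M_1\cap\M_3)\ge c^d\rho_i\ge e^{-CL/\log L}\rho_i .
\end{equation}

\medskip\noindent
{\bf A6. Proof of the lower bounds in Theorem \ref{thm1}.}
The bound for $\M_1$ follows from (\ref{lowb}) and $\rho_i\ge c/m$.

For $\M_2$, put $\ell=10\sqrt L$, $\theta_0=\log(3+2\ell)$ and $\pi_0=1-\Phi(\theta_0)=m^{-o(1)}$. Let $\alpha=c_2\sqrt{\pi_0/m}$, with a small constant $c_2$. Let $\mu$ have density
\[
1-\pi_0\ \text{ on }(1,2),\qquad\alpha\ \text{ on }I=(2,2+2\ell),\qquad\pi_0-2\ell\alpha\ \text{ on }(2+2\ell,3+2\ell).
\]
Take $\beta=0$ and $\eta=0$, and let $g$ be the quantile function of this distribution composed with $\Phi$. Then $g\le2$ for $\theta\le\theta_0$ and $g\le e^{\theta_0}$ elsewhere, so $g$ is admissible in $\M_2$.

Let $s(\mu)=(\mu-2-\ell)/\ell$. Under $M_\pm$, set $\sigma^2=2$ for $\mu\notin I$. For $\mu\in I$, set $\sigma^2=2$ with probability $\{1\pm s(\mu)\}/2$, and $\sigma^2=1$ otherwise. With $t=1/n_j$ and $\phi_t$ the $N(0,t)$ density,
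\[
f_+(y)-f_-(y)=\alpha\int_Is(\mu)(\phi_{2t}-\phi_t)(y-\mu)\,d\mu .
\]
The same integral over $\mathbb R$ vanishes, because $s$ is affine. For $y\in I$, we may therefore integrate over the complement of $I$ instead, with a change of sign. If $b$ is the distance from $y$ to the nearer endpoint of $I$, we obtain, for all $y$,
\[
|f_+-f_-|\le C\alpha e^{-b^2/(4t)},\qquad f_\pm\ge c\pi_0e^{-(b+1)^2/(4t)} .
\]
The second bound comes from the adjacent outer interval. Each squared Hellinger distance is thus at most $C\alpha^2/\pi_0\le1/(4m)$.

Finally, let $t=1/n_i$ and $|y-2-\ell|\le1$. Dropping the outer intervals and extending the integrals over $I$ to $\mathbb R$ gives
\[
f_\pm=\alpha+O(m^{-10}),\qquad N_\pm-yf_\pm=\pm\frac{\alpha t}{2\ell}+O(m^{-10}).
\]
Hence $\mut_+-\mut_-\ge c/\ell$ there, and (\ref{lecam}) yields $R_i^*(\M_2)\ge c\alpha/\ell^2=m^{-1/2-o(1)}$.

\medskip\noindent
{\bf A7. Proof of Theorem \ref{thm4}.}
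Denote the distinct sizes by $n_{(1)}<\cdots<n_{(J)}$.

(i) By Theorem \ref{thm3}, it suffices to evaluate $\rho_i$. If $J\le2d_0$, put $k=J$ and regard each size as a block. Otherwise put $k=d_0$, form $2k$ consecutive blocks of $\lfloor J/(2k)\rfloor$ sizes, and keep every other block. In both cases there are $k$ blocks, each containing at least $m/(8k)$ areas. The $a$th and $b$th blocks are at least $c\gamma|a-b|/k$ apart, on the scale of either $n$ or $r$.

Choose one node $s_a$ from each block. Then
\[
\prod_{b\ne a}|s_a-s_b|\ge(c\gamma/k)^{k-1}(a-1)!\,(k-a)!\ge c^k\gamma^{k-1}.
\]
For a smooth function $\psi$, Lagrange interpolation and Rolle's theorem therefore give, over the range of the allocation,
\begin{equation}\label{interp}
|\psi|+|\psi'|\le C^k\Big\{\gamma^{-1}\max_a|\psi(s_a)|+\gamma^{k-1}\frac{\sup|\psi^{(k)}|}{k!}\Big\}.
\end{equation}

Let $\|q\|\le1$. In the general case, take $\psi=q$ and choose each node to minimize $|q|$ in its block, so that $q(s_a)^2\le8k/m$. The bound $|q_l|\le(l!)^{-1/2}$ gives $\sup|q^{(k)}|\le C^k\sqrt{k!}$.

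In the normal case, write $q(r)=\psi_1(r^2)+r\psi_2(r^2)$. For each of the two functions, the sum of squares over $n_1,\ldots,n_m$ is at most one and the $l$th coefficient is at most $1/l!$. Their $k$th derivatives are thus bounded by $C$, and we apply (\ref{interp}) to each on the scale of $n$. In both cases,
\[
\rho_i\le C^k\big\{(m\gamma^2)^{-1}+\gamma^{2k-2}k^{-\nu k}\big\}.
\]

Conversely, $q=r^2-1$ gives $\rho_i\ge c\min\{1,(m\gamma^2)^{-1}\}$. Take also $q=\prod_a(r-\sqrt{n_{(a)}})$ in the general case and $q=\prod_a(r^2-n_{(a)})$ in the normal case. Then $\|q\|^2\le C^J(\nu J)!$ and $|q'(r_i)|\ge c^J\gamma^{J-1}$, so
\[
\rho_i\ge c^J\gamma^{2J-2}J^{-\nu J}.
\]
Now $C^{d_0}=m^{o(1)}$, and $\gamma^{2l-2}l^{-l}\le(m\gamma^2)^{-1}$ for all $l\ge d_0$. Together with $\rho_i\le C$, these bounds prove (i).

(ii) Let $\gamma=m^{-1/(2J)}$. Put $n_a^*=n_i+\gamma$ if $0<|n_{(a)}-n_i|<\gamma$, and $n_a^*=n_{(a)}$ otherwise. Define
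\[
q(r)=\prod_a(r^2-n_a^*),\qquad P=\prod_{a:\,n_{(a)}\ne n_i}|n_a^*-n_i|\ge\gamma^{J-1}.
\]
Then $q(r_i)=0$, $|q'(r_i)|\ge P$, and $|q|\le2^J\gamma P$ on $\R$. Hence $\|q\|^2\le C_J(1+m\gamma^2P^2)$. Lemma \ref{lem:low}, applied to $q/\|q\|$ with $d=2J+2$, gives the lower bound
\[
c_J\min\{P^2,(m\gamma^2)^{-1}\}\ge c_Jm^{-1+1/J}.
\]

(iii) Let $q(r)=\prod_n(r^2-n)$, with the product taken over the fixed finite set. Its norm does not depend on $m$, and it has a simple zero at $r_i$. Lemma \ref{lem:low} applied to $q/\|q\|$ completes the proof.

\vspace{0.7cm}\noindent
{\bf References}
\begin{description}\small
\item Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.
\item Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
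\item Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. \emph{J. Amer. Statist. Assoc.} 74, 269--277.
\item Gaillac, C. (2023). Predicting unobserved individual-level causal effects. Working paper.
\item Gouri\'eroux, C., Laurent, J.P. and Scaillet, O. (2000). Sensitivity analysis of values at risk. \emph{J. Empirical Finance} 7, 225--245.
\item Ho, S.C. (2025). Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293.
\item Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. \emph{Econometrica} 75, 1513--1518.
\item Ignatiadis, N., Saha, S., Sun, D.L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. \emph{J. Amer. Statist. Assoc.} 118, 987--999.
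\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.
\item Maiti, T., Ren, H. and Sinha, S. (2014). Prediction error of small area predictors shrinking both means and variances. \emph{Scand. J. Statist.} 41, 775--790.
\item Rao, J.N.K. and Molina, I. (2015). \emph{Small Area Estimation}, 2nd ed. Wiley.
\item Slud, E.V. and Maiti, T. (2006). Mean-squared error estimation in transformed Fay-Herriot models. \emph{J. Roy. Statist. Soc. B} 68, 239--257.
\item Smith, K.T., Solmon, D.C. and Wagner, S.L. (1977). Practical and mathematical aspects of the problem of reconstructing objects from radiographs. \emph{Bull. Amer. Math. Soc.} 83, 1227--1270.
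\item Soloff, J.A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{J. Roy. Statist. Soc. B} 87, 1--32.
\item Sugasawa, S. and Kubokawa, T. (2017). Transforming response values in small area prediction. \emph{Comput. Statist. Data Anal.} 114, 47--60. arXiv:1509.03951.
\item Wolter, K.M. (2007). \emph{Introduction to Variance Estimation}, 2nd ed. Springer.
\item Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\item Yang, Z. (2006). A modified family of power transformations. \emph{Econom. Lett.} 92, 14--19.
\item You, Y. and Chapman, B. (2006). Small area estimation using area level models and estimated sampling variances. \emph{Survey Methodology} 32, 97--103.
\item You, Y. and Rao, J.N.K. (2002). Small area estimation using unmatched sampling and linking models. \emph{Canad. J. Statist.} 30, 3--15.
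\item Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} 19, 1297--1318.
\item Zhao, Z. and Sugasawa, S. (2026). Nonparametric f-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865.
\end{description}

\end{document}
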